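# A lower bound for monotone multigrid methods with arbitrary contact-adapted coarse spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace correction methods for the discretized Signorini problem in three space dimensions that keep their iterates admissible and learn about the foundation only through constraints that become active. Their coarse spaces may depend in any way on the load, the iterates and the coincidence sets. Suppose that these spaces have dimension at most three and that each contact node is tested at most $M$ times per iteration. For a random foundation that is rough on the scale of the mesh size $h$, we prove that with high probability at least $c\,h^{-1/3}/M$ iterations are needed to reach a fixed accuracy. This holds for the zero initial iterate under a fixed load that moves the body towards the foundation and, in an example, for the exact coarse grid solution as initial iterate. On a cube, an idealized method of this class attains the bound up to logarithmic factors.

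## 1 Introduction

Frictionless contact between an elastic body and a rigid foundation leads to a quadratic minimization problem with inequality constraints on the boundary. A solver has to find the active constraints while it reduces the error. We ask whether multigrid methods can do both in a number of V-cycles that is independent of the mesh.

Monotone multigrid methods go back to Mandel [11] and Kornhuber [9]; see [6] for a survey. Kornhuber and Krause [10] carried them over to linear elasticity. Their *extended relaxations* minimize the energy successively on subspaces whose dimension is that of the body, and the coarse subspaces are adapted to the current coincidence set. They proved global convergence and, for non-degenerate problems, that the iteration becomes linear after a finite transient phase. They gave no bound on the length of this phase.

For fixed splittings, global convergence rates were obtained by Badea, Tai and Wang [2], Tai [16] and Badea [1]. The multilevel bounds deteriorate with a power of the number of levels in two dimensions, and with a power of the mesh size in three. The closest work to ours is that of Park [15]. He derived an identity for the worst contraction factor of one sweep and determined its mesh dependence for several multigrid methods, including in three dimensions. That result concerns one sweep with a given splitting. It leaves open whether better coarse spaces, adapted to the contact found in earlier sweeps, could remove the deterioration. Adaptation is known to help in other methods: active set strategies with inadmissible iterates show only mild growth of iteration counts in experiments on Signorini's problem [14].

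We show that in three dimensions no adaptation of this kind gives a V-cycle that is uniformly fast for all meshes and foundations. Our class contains every extended relaxation with exact local constraints whose spaces are chosen from the load and the history of iterates and coincidence sets. The spaces need not be nested, local or cheap to compute. On a cube, the class also contains truncated multigrid with Mandel's restriction. Every V-cycle in the class has a transient phase of at least $c\,h^{-1/3}$ iterations on most foundations of a simple random family (Theorem 2). The exponent $1/3$ is optimal for the class (Theorem 3). We know of no earlier lower bound for arbitrary adaptive coarse spaces.

The foundation is a bed of about $\varepsilon/h$ nails of random height. This is the critical scaling of Cioranescu and Murat [3], so for small $\varepsilon$ the nails hardly change the solution. They do slow down the iteration. A correction with large support is stopped after meeting at most three new nails, and a correction with small support needs much energy to move the boundary. The two effects balance at supports of diameter $h^{1/3}$. We count the nails by a variant of the sampling argument of Clarkson [4] and Gärtner and Welzl [5]. Restricting the information available to a method, rather than its arithmetic, follows Nemirovsky and Yudin [13].

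Our foundations depend on $h$, so the result does not contradict the experiments with smooth foundations in [10]. It bounds the number of sweeps and does not exclude linear total work for W-cycles. It does not apply to methods that form inadmissible corrections and project them, such as [7], or to the monotone restriction proposed in [10] for varying normals. With exact local constraints, varying normals are covered.

Section 2 fixes the notation and Sect. 3 defines the class of methods. The lower bound is proved in Sect. 4 and its sharpness in Sect. 5. The last section treats nested iteration.

## 2 Signorini's problem

Let $\Omega\subset\mathbb R^3$ be a polyhedral Lipschitz domain. It is clamped on a part $\Gamma_D$ of positive measure and may come into contact on $\Gamma_C$. Both parts are unions of faces of a tetrahedral partition $\mathcal T_0$. Uniform refinement produces shape regular partitions $\mathcal T_1,\dots,\mathcal T_J$, and we put $h=2^{-J}$. Let $\mathcal S_k$ be the continuous, piecewise linear vector fields on $\mathcal T_k$ that vanish on $\Gamma_D$. The scalar nodal basis functions are $\lambda_p^{(k)}$.

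The energy is $\mathcal J(v)=\frac12a(v,v)-f(v)$, where $a$ is the bilinear form of linear elasticity and $f$ is a bounded linear functional. By Korn's inequality, $\|v\|=a(v,v)^{1/2}$ is equivalent to the $H^1$ norm.

Let $\mathcal N_C$ be the set of unclamped vertices of $\mathcal T_J$ on $\Gamma_C$. Each $p\in\mathcal N_C$ carries a unit vector $\mathbf n(p)$ and a gap $g(p)\in\mathbb R\cup\{\infty\}$. We write $v_n(p)=v(p)\cdot\mathbf n(p)$. The discrete solution $u_J$ minimizes $\mathcal J$ on
$$\mathcal K_J=\{v\in\mathcal S_J\mid v_n(p)\le g(p)\ \ \forall p\in\mathcal N_C\}.$$
The coincidence set of $w\in\mathcal K_J$ is $\mathcal N^\bullet(w)=\{p\mid w_n(p)=g(p)\}$. The problem is *non-degenerate* if the Lagrange multipliers are positive on $\mathcal N^\bullet(u_J)$.

Constants hidden in $\lesssim$ depend only on the body, the material and the shape and size of the elements of the hierarchy relative to $2^{-k}$. If $y$ minimizes $\mathcal J$ on a convex set containing $w$, then
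$$\tfrac12\|w-y\|^2\le\mathcal J(w)-\mathcal J(y).\tag{1}$$
The trace embedding $H^1(\Omega)\to L^4(\partial\Omega)$ and scaling on each element give
$$\Big(h^2\sum_{p\in\mathcal N_C}|v(p)|^4\Big)^{1/4}\le\Lambda_0\|v\|\quad\forall v\in\mathcal S_J,\tag{2}$$
$$\Big\|\sum_pz_p\lambda_p^{(J)}\Big\|^2\lesssim h\sum_p|z_p|^2\quad\forall z_p\in\mathbb R^3,\tag{3}$$
with $\Lambda_0$ independent of $J$.

Some statements concern the *model cube* $\Omega=(0,1)^3$. It consists of homogeneous material and has $\Gamma_C=\{x_3=0\}$, $\Gamma_D=\{x_3=1\}$ and $\mathbf n=(0,0,-1)$. Its partition $\mathcal T_k$ is the Kuhn triangulation of the cubes of side $2^{-k}$.

In the model cube, let $R$ be a box made of fine grid cubes, with sides between $\ell$ and $3\ell$ and bottom face $R_0\subset\Gamma_C$. Every scalar finite element function $\varphi$, with mean value $\bar\varphi$ on $R_0$, satisfies
$$h\max_{R_0}|\varphi-\bar\varphi|^2\lesssim\|\varphi-\bar\varphi\|_{L^4(R_0)}^2\lesssim|\varphi|_{1,R}^2,\tag{4}$$
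$$\ell^{-2}\|\varphi\|_{L^2(R)}^2\lesssim|\varphi|_{1,R}^2+\|\varphi\|_{L^4(R_0)}^2.\tag{5}$$
Here $|\cdot|_1$ is the $H^1$ seminorm. The first inequality is an inverse estimate. The other two are scale invariant trace and Poincaré inequalities.

## 3 Contact-driven relaxations

A method with free access to $g$ could select $\operatorname{span}\{u_J-w_0\}$ and finish in one step. We therefore specify how the gaps enter.

Fix an initial iterate $w_0\in\mathcal K_J$, a constant $\Lambda\ge\Lambda_0$, and a possibly empty set $P\subset\mathcal N_C$ of nodes whose gaps are disclosed in advance. Along with the iterates $w_l$ we record the largest normal displacement $m_l(p)$ that has passed a test against $g(p)$. We start with $m_0=(w_0)_n$.

In step $l\ge1$ the method selects

- a subspace $V_l\subset\mathcal S_J$ of dimension $d_l$ and a closed convex set $\mathcal B_l$ with $0\in\mathcal B_l\subset V_l$;
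- a set $T_l\subset\mathcal N_C$ and, for each $p\in T_l$, an affine *test* $\tau_{l,p}(v)=\gamma_{l,p}+b_{l,p}(v)$ on $V_l$ with linear part $b_{l,p}$.

The tests must satisfy
$$\gamma_{l,p}\le m_{l-1}(p),\qquad\Big(h^2\sum_{p\in T_l}|b_{l,p}(v)|^4\Big)^{1/4}\le\Lambda\|v\|\quad\forall v\in V_l.\tag{6}$$
The new iterate is $w_l=w_{l-1}+v_l$, where $v_l$ minimizes $\mathcal J(w_{l-1}+v)$ on
$$\mathcal D_l=\{v\in\mathcal B_l\mid\tau_{l,p}(v)\le g(p)\ \ \forall p\in T_l\}.\tag{7}$$
We put $m_l(p)=\max\{m_{l-1}(p),\tau_{l,p}(v_l)\}$ on $T_l$ and $m_l=m_{l-1}$ elsewhere. By induction, $m_l\le g$ and $0\in\mathcal D_l$. After step $l$ the gap is known on
$$Z_l=P\cup\{p\mid m_l(p)=g(p)\}.$$

**Definition.** The relaxation is *contact-driven* if $(w_l)_n\le m_l$ always holds, and if the selection in step $l$ is a measurable function of the history $v_1,\dots,v_{l-1},Z_0,\dots,Z_{l-1}$. This function may depend on the mesh, the normals, $a$, $f$, $w_0$ and $g|_P$, but not on the remaining gaps.

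The first condition makes all iterates admissible. It also gives $\mathcal N^\bullet(w_l)\subset Z_l$, so that the coincidence sets can be read off from the history.

The basic example is that of *exact constraints*,
$$\mathcal D_l=\{v\in V_l\mid w_{l-1}+v\in\mathcal K_J\}.$$
Here $\tau_{l,p}(v)=(w_{l-1}+v)_n(p)$, and $T_l$ consists of the nodes where some $v\in V_l$ has a non-zero normal component. Condition (6) follows from (2). Thus projected block Gauß–Seidel smoothing is contact-driven. So is every extended relaxation of [10, Sect. 3] with exact constraints and with coarse spaces determined by the coincidence set.

General tests allow for approximate constraints. Consider the following truncated V-cycle on the model cube, with the restriction of Mandel [11] (cf. [9, 10]). Let $\bar u$ be the smoothed iterate. Put $\psi_q^{(J)}=g(q)-\bar u_n(q)$ for $q\in\mathcal N_C\setminus\mathcal N^\bullet(\bar u)$, and $\psi^{(J)}_q=\infty$ at all other nodes. For $k=J-1,\dots,0$, first set
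$$\psi_p^{(k)}=\min\{\psi_{p'}^{(k+1)}\mid\lambda_p^{(k)}(p')>0\}.$$
Then visit the unclamped nodes $p$ of level $k$. At $p$, minimize over the fields $v$ obtained from $\lambda_p^{(k)}z$, $z\in\mathbb R^3$, by deleting the normal components on $\mathcal N^\bullet(\bar u)$. The constraint is $z\cdot\mathbf n\le\psi_p^{(k)}$. Afterwards subtract $z\cdot\mathbf n$ from $\psi_p^{(k)}$.

**Lemma 1.** *This V-cycle is contact-driven, with $\Lambda$ independent of $J$.*

*Proof.* Let $q$ range over $\mathcal N_C\setminus\mathcal N^\bullet(\bar u)$. At the other contact nodes the coarse corrections leave the normal displacement unchanged. By induction,
$$\psi_p^{(k)}=\min\{g(q)-\gamma_{p,q}^{(k)}\mid\lambda_p^{(k)}(q)>0\}.$$
Here $\gamma^{(J)}_{q,q}=\bar u_n(q)$. Restriction sets $\gamma_{p,q}^{(k)}$ to the maximum of $\gamma_{p',q}^{(k+1)}$ over all $p'$ with $\lambda_p^{(k)}(p')\lambda_{p'}^{(k+1)}(q)>0$, and the correction at $p$ adds $z\cdot\mathbf n$ to it.

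The local constraint therefore has the form (7) with tests $\gamma_{p,q}^{(k)}+z\cdot\mathbf n$. Each $\gamma_{p,q}^{(k)}$ equals $\bar u_n(q)$ or a value that has passed a test, so it is at most the current $m(q)$. Restrictions and corrections both preserve the inequality
$$w_n(q)\le\sum_p\lambda_p^{(k)}(q)\gamma_{p,q}^{(k)}$$
for the current iterate $w$. Hence $w_n\le m$.

For the second part of (6), take a tetrahedron of $\mathcal T_k$ at $p$. One of its corner children does not meet $\Gamma_C$, and there $v=\lambda_p^{(k)}z$. Hence $\|v\|\gtrsim2^{-k/2}|z|$. Since $h^2\#T_l\lesssim4^{-k}$, the assertion follows. $\square$

We assign to each step its tested area $A_l$ and a *weight* $\omega_l$, and denote the accumulated weight by $W_l$:
$$A_l=h^2\#T_l,\qquad\omega_l=\min\{A_l^{3/2},\,hd_l\},\qquad W_l=\omega_1+\dots+\omega_l.\tag{8}$$

An *iteration* is a finite block of consecutive steps, delimited by the selection rule. We write $u^\nu$ for the result of $\nu$ iterations. An iteration has *overlap* $M\ge1$ if each contact node belongs to at most $M$ of its sets $T_l$. It is of *V-cycle type* if its steps with $T_l\ne\emptyset$ can be assigned to levels $k=0,\dots,J$ such that level $k$ has at most $C_V4^k$ steps, each with $A_l\le C_V4^{-k}$. Here $C_V$ is a fixed constant.

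**Lemma 2.** *Let $d_l\le3$. An iteration with overlap $M$ has weight $\lesssim Mh^{1/3}$. An iteration of V-cycle type has weight at most $Ch^{1/3}$, where $C$ depends only on $C_V$.*

*Proof.* We have $\omega_l\le(A_l^{3/2})^{2/3}(3h)^{1/3}=(3h)^{1/3}A_l$ and $\sum_lA_l\le Mh^2\#\mathcal N_C\lesssim M$. For a V-cycle the weight is bounded by a multiple of $\sum_k\min\{2^{-k},4^kh\}$. This sum consists of two geometric series that meet at $2^{-k}=h^{1/3}$. $\square$

## 4 Rough foundations

Let $\hat u\in\mathcal S_J$ minimize $\mathcal J$ subject only to the constraints on $P$. We measure motion towards the foundation by
$$\Phi(v)=h^2\sum_{p\in\mathcal N_C\setminus P}v_n(p)^+,\qquad x^+=\max\{x,0\}.$$
This functional is subadditive. By (2) and Hölder's inequality, $\Phi(v)\le C_0\|v\|$ with $C_0$ independent of $J$. We assume that
$$\mathcal J(w_0)-\mathcal J(\hat u)\le E,\qquad\Phi(\hat u-w_0)\ge\beta\tag{9}$$
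with constants $E,\beta>0$. Propositions 1 and 2 below verify this assumption.

Given $\varepsilon>0$, the remaining gaps are
$$g(p)=(w_0)_n(p)+\xi_p,\qquad p\in\mathcal N_C\setminus P,\tag{10}$$
where the $\xi_p$ are independent and $\mathbb P(\xi_p>x)=e^{-\varepsilon hx}$ for $x\ge0$. Only a fraction of about $\varepsilon h$ of the nodes has $\xi_p\le1$. These nodes are the nails. We first show that they have little effect on the solution.

**Lemma 3.** *We have $\mathbb E\|u_J-\hat u\|^2\lesssim\varepsilon E^{3/2}$. If $P=\emptyset$, the problem is almost surely non-degenerate.*

*Proof.* Put $y_p=(\hat u-w_0)_n(p)^+$ and
$$z=\sum_{p\in\mathcal N_C\setminus P}(y_p-\xi_p)^+\lambda_p^{(J)}\mathbf n(p).$$
Then $\hat u-z\in\mathcal K_J$. As $z$ vanishes on $P$, we have $a(\hat u,z)=f(z)$. By (1) and (3),
$$\|u_J-\hat u\|^2\le2\big(\mathcal J(\hat u-z)-\mathcal J(\hat u)\big)=\|z\|^2\lesssim h\sum_p\big((y_p-\xi_p)^+\big)^2.$$
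The density of $\xi_p$ is at most $\varepsilon h$. The right-hand side therefore has expectation at most $\frac13\varepsilon h^2\sum_py_p^3$. By (2), (1) and (9), this is $\lesssim\varepsilon\|\hat u-w_0\|^3\lesssim\varepsilon E^{3/2}$.

If the constraint at $p$ is active with multiplier zero, then $u_J$ equals the solution $u'$ of the problem without this constraint. Hence $g(p)=u'_n(p)$. This has probability zero, because $u'$ is independent of $\xi_p$. $\square$

The next lemma bounds the volume that a method can explore with a given weight $W>0$. Put
$$\mathcal V(W)=\sup_{l:\,W_l\le W}\ h^2\sum_{p\in\mathcal N_C\setminus P}\big(m_l(p)-m_0(p)\big).$$

**Lemma 4.** *Every contact-driven relaxation satisfies*
$$\mathbb E\,\mathcal V(W)\le\Lambda\sqrt{2EW}+W/\varepsilon.$$

*Proof.* Call step $l$ *small* if $A_l^{3/2}\le hd_l$, and *large* otherwise.

*Small steps.* Since $0\in\mathcal D_l$, (1) gives $\|v_l\|^2\le2(\mathcal J(w_{l-1})-\mathcal J(w_l))$. All iterates are admissible, so $\sum_l\|v_l\|^2\le2E$. By (6) and Hölder's inequality,
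$$h^2\sum_p\big(m_l(p)-m_{l-1}(p)\big)\le h^2\sum_{p\in T_l}|b_{l,p}(v_l)|\le\Lambda A_l^{3/4}\|v_l\|.$$
For a small step, $A_l^{3/4}=\omega_l^{1/2}$. By the Cauchy–Schwarz inequality, the small steps with $W_l\le W$ contribute at most $\Lambda\sqrt{2EW}$ to $\mathcal V(W)$.

*Essential nodes.* Call $p\in T_l$ *essential* in step $l$ if deleting its test from (7) changes the minimizer. We claim that at most $d_l$ nodes are essential.

The convex set $\{v\in\mathcal B_l\mid\mathcal J(w_{l-1}+v)<\mathcal J(w_l)\}$ and the convex sets $\{\tau_{l,p}\le g(p)\}$, $p\in T_l$, have empty intersection. By Helly's theorem, a subfamily of at most $d_l+1$ of them has empty intersection. It includes the first set, since all the others contain $0$. Thus $v_l$ remains the minimizer when only certain tests, at most $d_l$ in number, are kept. No other test is essential.

*Removing one nail.* Fix $p\notin P$. Run the method a second time with $g(p)$ replaced by $\infty$, and mark the quantities of this run by a prime. They are independent of $\xi_p$.

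As long as $m_l'(p)<g(p)$, the two runs have the same history through step $l$. Indeed, by induction they make the same selection in step $l$, and $v_l'$ passes the additional test strictly, so $v_l=v_l'$ and $Z_l=Z_l'$.

Consider the first step $l$ with $m_l'(p)\ge g(p)$. Almost surely $l\ge1$. The selections still agree, and $\tau_{l,p}(v_l')\ge g(p)$. The test at $p$ must be active for $v_l$, since otherwise convexity would give $v_l=v_l'$. From this step on, $m_l(p)=g(p)$. We conclude that
$$m_l(p)=\min\{g(p),m_l'(p)\}\quad\forall l.\tag{11}$$
Moreover, $p$ is essential in step $l$ whenever $m_{l-1}'(p)<g(p)<m_l'(p)$.

*Large steps.* Let $\chi_l$ be the indicator of the event that step $l$ is large and $W_l\le W$. It is determined by the selections up to step $l$, so $\chi_l=\chi_l'$ if $g(p)>m_{l-1}'(p)$. In the opposite case $m_l(p)=m_{l-1}(p)$. By (11),
$$\chi_l\big(m_l(p)-m_{l-1}(p)\big)=\chi_l'\int_{m'_{l-1}(p)}^{m'_l(p)}\mathbf 1_{\{g(p)>x\}}\,dx.$$
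For $x>m_0(p)$, the density of $g(p)$ equals $\varepsilon h\,\mathbb P(g(p)>x)$. Integrating first with respect to $\xi_p$, we obtain
$$\begin{aligned}\varepsilon h\,\mathbb E\big[\chi_l(m_l(p)-m_{l-1}(p))\big]&=\mathbb P\big(\chi_l'=1,\ m_{l-1}'(p)<g(p)<m_l'(p)\big)\\&\le\mathbb P(\chi_l=1,\ p\text{ is essential in step }l).\end{aligned}$$
Now sum over $p$ and $l$. The expected contribution of the large steps to $\mathcal V(W)$ is at most
$$\frac{h^2}{\varepsilon h}\,\mathbb E\sum_l\chi_ld_l=\frac1\varepsilon\,\mathbb E\sum_l\chi_l\omega_l\le\frac W\varepsilon.\qquad\square$$

The main results follow. The first holds for subspaces of any dimension.

**Theorem 1.** *Let $E,\beta>0$, $\Lambda\ge\Lambda_0$ and $\kappa\in(0,1)$. There are $\varepsilon,W>0$, independent of $J$, with the following property. If (9) holds and the gaps are given by (10), then every contact-driven relaxation satisfies, with probability at least $1-\kappa$,*
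$$\|w_l-u_J\|\ge\frac\beta{2C_0}\quad\text{for all }l\text{ with }W_l\le W.$$

*Proof.* By Lemma 3 and Markov's inequality, we can choose $\varepsilon$ such that $C_0\|u_J-\hat u\|\le\beta/4$ with probability at least $1-\kappa/2$. By Lemma 4, we can then choose $W$ such that $\mathcal V(W)\le\beta/4$ with probability at least $1-\kappa/2$.

Suppose that both events occur and that $W_l\le W$. Since $(w_l)_n\le m_l$, we have $\Phi(w_l-w_0)\le\mathcal V(W)$. Therefore
$$\beta\le\Phi(\hat u-u_J)+\Phi(u_J-w_l)+\Phi(w_l-w_0)\le\tfrac\beta2+C_0\|u_J-w_l\|.\qquad\square$$

**Theorem 2.** *In the setting of Theorem 1 there are $c>0$ and $J_0$ such that the following holds for $J\ge J_0$. Let a contact-driven relaxation use subspaces of dimension at most three and iterations with overlap $M$. Then, with probability at least $1-\kappa$,*
$$\|u^\nu-u_J\|\ge\frac\beta{2C_0}\quad\text{and}\quad\mathcal N^\bullet(u^\nu)\ne\mathcal N^\bullet(u_J)\qquad\text{for all }\nu\le\frac{c\,h^{-1/3}}M.\tag{12}$$
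*For iterations of V-cycle type the same holds for all $\nu\le c\,h^{-1/3}$, with $c$ depending also on $C_V$.*

*Proof.* By Lemma 2 we can choose $c$ so that these iterations have total weight at most $W/2$. Choose $J_0$ so that $h\le W/2$.

Let $w_l$ be the last of these iterates, and let $y$ minimize $\mathcal J$ subject to the constraints on $Z_l$. Append one step with exact constraints on $\operatorname{span}\{y-w_l\}$. It has weight at most $h$, and the extended method is contact-driven. Apply Theorem 1 to it. On the resulting event the error bound holds for all iterates, including the appended one.

If $\mathcal N^\bullet(u^\nu)=\mathcal N^\bullet(u_J)$ for one of the iterates, then $\mathcal N^\bullet(u_J)\subset Z_l$. Hence $y=u_J$, and the appended step produces $u_J$. This contradicts the error bound. $\square$

The initial error is at most $\sqrt{2E}$, so (12) bounds the number of iterations needed for a fixed error reduction. The distribution of the foundation does not depend on the method. By conditioning, the theorem therefore also covers randomized methods.

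We now verify (9) for the zero initial iterate.

**Proposition 1.** *Fix $f$, and let $u^{\rm free}$ solve the continuous problem without contact constraints. Suppose that on a relatively open set $\Gamma'\subset\Gamma_C$ the vectors $\mathbf n(p)$ are the values of a fixed continuous field $\mathbf n$, and that $u^{\rm free}\cdot\mathbf n>0$ on a subset of $\Gamma'$ of positive measure. Then (9) holds for $w_0=0$, $P=\emptyset$ and all large $J$, with $E$ and $\beta$ independent of $J$.*

*Proof.* Here $\hat u$ is the Galerkin approximation of $u^{\rm free}$, so we may take $E=\frac12\|u^{\rm free}\|^2$. Choose a compact set $K\subset\Gamma'$ with $\int_Ku^{\rm free}\cdot\mathbf n>0$. Expanding $\hat u$ in the nodal basis and using the uniform continuity of $\mathbf n$ near $K$, we get
$$\int_K\hat u\cdot\mathbf n\le C\,\Phi(\hat u)+o(1)\|\hat u\|\qquad(J\to\infty).$$
The left-hand side has a positive limit, because $\hat u\to u^{\rm free}$ in $H^1$. $\square$

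By Lemma 3, these problems are almost surely non-degenerate. For the V-cycles of [10] with exact constraints, the coincidence set is then identified after finitely many iterations, and Theorem 2 bounds this number from below by $c\,h^{-1/3}$.

*Remark 1.* Additional truncation near very small obstacles is suggested in [10, Sect. 7] as a way to shorten the transient phase. To model it, allow once per iteration a step that keeps the iterate and sets $m_l=\min\{g,m_{l-1}+\eta\}$. This reveals every gap within distance $\eta$ of the iterate. Give the step the weight $\eta$. Identity (11) persists, and these steps add $O(W)$ to the bound in Lemma 4. A V-cycle thus still needs $c/(h^{1/3}+\eta)$ iterations. A threshold $\eta$ that tends to zero with $h$ cannot give mesh independence.

*Remark 2.* The argument also applies to the scalar obstacle problem in three dimensions, with constraints at all nodes. Replace the nodal weight $h^2$ by $h^3$, the exponent $4$ in (2) and (6) by $6$, and the rate $\varepsilon h$ by $\varepsilon h^2$. The weight becomes $\min\{A_l^{5/3},hd_l\}$, and under the analogue of (9) the bound in (12) becomes $c\,h^{-2/5}/M$.

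## 5 Sharpness of the exponent

We construct a contact-driven relaxation on the model cube that attains the exponent $1/3$ for every foundation. It selects its subspaces by solving auxiliary contact problems with the gaps found so far. It is therefore not a practical solver. Its purpose is to show that the hypotheses of Theorem 2 allow no larger exponent.

As in cutting plane methods [8], the known constraints give a lower bound for the energy. Each iteration either lowers the energy of the iterate or raises this lower bound. The corrections are built by dyadic truncation in the manner of Maz'ya [12].

Let $I$ denote nodal interpolation on $\mathcal T_J$. If $\psi_j$ are Lipschitz functions on $\mathbb R$ with $\sum_j|\psi_j'|\lesssim1$, then
$$\sum_j|I\psi_j(\varphi)|_1^2\lesssim|\varphi|_1^2\tag{13}$$
for every scalar finite element function $\varphi$. This holds because $|\varphi|_1^2$ is equivalent to $h\sum(\varphi(p)-\varphi(q))^2$, summed over the edges $pq$.

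Put $\delta=h^{1/3}$ and $t=c_1\delta/J^2$, with a small constant $c_1$. One iteration consists of the following three parts. All tests are exact.

**(a) Motion within known bounds.** Perform one projected block Gauß–Seidel sweep. Let $\bar u$ be the result and $Z$ the current set of nodes with known gap. Let $w$ minimize $\mathcal J$ subject to $w_n\le g$ on $Z$ and $w_n\le\bar u_n$ on $\mathcal N_C\setminus Z$. Move to $w$ in one step, by minimizing on the segment from $\bar u$ to $w$. The optimality conditions give
$$f(v)-a(w,v)=\sum_{p\in\mathcal N_C}r(p)v_n(p)\quad\forall v\in\mathcal S_J,\qquad r\ge0.\tag{14}$$
We write $r(F)=\sum_{p\in F}r(p)$.

**(b) Selection of directions.** Let $y$ minimize $\mathcal J$ subject to the constraints on $Z$ only, and put $e=(y-w)\cdot\mathbf n$ on $\Omega$. For $j\in\mathbb Z$ let $\alpha_j=2^j$ and
$$F_j=\{p\in\mathcal N_C\setminus Z\mid\alpha_j\le e(p)<2\alpha_j,\ \ r(p)\le\delta^2\alpha_j\},$$
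$$e_j=I\psi_j(e),\qquad\psi_j(x)=\min\{2x-\alpha_j,\ \alpha_j,\ 2\alpha_j-x/2\}^+.$$
Thus $\psi_j=\alpha_j$ on $[\alpha_j,2\alpha_j]$, $\psi_j$ vanishes outside $(\alpha_j/2,4\alpha_j)$, and $\psi_j(x)\le x^+$.

On each level $0,\dots,J$, partition $\Gamma_C$ into half-open dyadic squares, closed along the sides $x_1=1$ and $x_2=1$. For $F_j\neq\emptyset$, let $\mathcal Q_j$ consist of the maximal squares $Q$ with
$$r(F_j\cap Q)\le4\delta^2\alpha_j.$$
They partition $\Gamma_C$, since a square of side $h$ contains at most four nodes. For $i=(j,Q)$ with $Q\in\mathcal Q_j$ of side $\ell$, define
$$\varphi_i=I\Big(\big(1-\operatorname{dist}_\infty(\cdot,Q)/\ell\big)^+e_j\Big).$$
This function is supported in the box $R_Q=\{x\in\overline\Omega\mid\operatorname{dist}_\infty(x,Q)\le\ell\}$.

**(c) Relaxation.** In any fixed order, minimize over the admissible corrections $\theta\varphi_i\mathbf n$ with $0\le\theta\le t$.

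For fixed $j$, each point lies in $O(J)$ boxes $R_Q$. At each node, at most three of the $e_j$ are non-zero. Hence only $O(J)$ functions $\varphi_i$ are non-zero on any element, and the iteration has overlap $O(J)$.

**Theorem 3.** *On the model cube, (a)–(c) define a contact-driven relaxation with subspaces of dimension at most three and overlap $O(J)$. For a suitable $c_1$ there is $c>0$ such that, for all large $J$ and all $f$, $g$, $P$ and $w_0\in\mathcal K_J$,*
$$\tfrac12\|u^\nu-u_J\|^2\le\big(1-c\,h^{1/3}J^{-2}\big)^\nu\big(\mathcal J(w_0)-\mathcal J(\hat u)\big).$$

*Proof.* All selections use only the history and the known gaps, so the method is contact-driven.

Consider the difference between the energy of the iterate and the minimal energy under the known constraints. It never increases. It is initially at most $\mathcal J(w_0)-\mathcal J(\hat u)$, and by (1) it bounds half the squared error. After part (a) it equals $\Delta=\mathcal J(w)-\mathcal J(y)$. It suffices to show that part (c) reduces it by at least $c\,\delta J^{-2}\Delta$.

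*Step 1: the available slope.* Put $s=\sum_pr(p)e(p)^+$. By (1) and (14),
$$\tfrac12\|y-w\|^2\le\Delta\le s.\tag{15}$$
Let $\mu\ge0$ be the multipliers of $y$, which are supported on $Z$. Then
$$\sum_pr(p)v_n(p)=a(y-w,v)+\sum_{p\in Z}\mu(p)v_n(p)\quad\forall v\in\mathcal S_J.\tag{16}$$

Nodes of $Z$ do not contribute to $s$, since there $r(p)>0$ implies $w_n(p)=g(p)\ge y_n(p)$. Testing (16) with $\sum_{p\notin Z}r(p)\lambda_p^{(J)}\mathbf n$ and using (3) and (15), we find $\sum_{p\notin Z}r(p)^2\lesssim hs$.

A node $p\notin Z$ with $e(p)>0$ that lies in no $F_j$ satisfies $e(p)<2r(p)/\delta^2$. Such nodes therefore contribute $\lesssim hs/\delta^2=\delta s$ to $s$. Put
$$s_j=\alpha_jr(F_j),\qquad\sigma_i=\alpha_jr(F_j\cap Q)\quad\text{for }i=(j,Q).$$
For large $J$ we obtain
$$\frac s4\le\sum_i\sigma_i=\sum_js_j\le s,\qquad\sigma_i\le4\delta^2\alpha_j^2.\tag{17}$$
Since $\varphi_i\ge0$ and $\varphi_i=\alpha_j$ on $F_j\cap Q$, (14) also gives
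$$f(\varphi_i\mathbf n)-a(w,\varphi_i\mathbf n)\ge\sigma_i.\tag{18}$$

*Step 2: the energy of the directions.* Every square in $\mathcal Q_j$ other than $\Gamma_C$ has a parent $Q'$ with $r(F_j\cap Q')>4\delta^2\alpha_j$. Counting the parents level by level yields
$$\#\mathcal Q_j\le1+\frac{Js_j}{\delta^2\alpha_j^2}.$$
By the product rule on each edge and (5),
$$|\varphi_i|_1^2\lesssim|e_j|_{1,R_Q}^2+\|e_j\|_{L^4(R_Q\cap\Gamma_C)}^2.$$
We sum over $Q$, using the Cauchy–Schwarz inequality and the overlap of the boxes. As $\|e_j\|_{L^4(\Gamma_C)}\lesssim\min\{\alpha_j,|e_j|_1\}$, this gives
$$\sum_{Q\in\mathcal Q_j}|\varphi_{(j,Q)}|_1^2\lesssim J|e_j|_1^2+(J\,\#\mathcal Q_j)^{1/2}\|e_j\|_{L^4(\Gamma_C)}^2\lesssim J|e_j|_1^2+\frac J\delta\,s_j^{1/2}|e_j|_1.$$
By (13) and (15), $\sum_j|e_j|_1^2\lesssim s$. Hence $\sum_i|\varphi_i|_1^2\lesssim Js/\delta$. Only $O(J)$ directions meet any element, so
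$$\sum_{i,i'}|a(\varphi_i\mathbf n,\varphi_{i'}\mathbf n)|\lesssim J^2s/\delta.\tag{19}$$

Call $i$ *blocked* if the gap constraints change the minimizer on $0\le\theta\le t$ in part (c). By (17), either the unblocked or the blocked indices have $\sum\sigma_i\ge s/8$.

*Step 3: unblocked directions lower the energy.* An unblocked step gains at least as much energy as the choice $\theta=t$ would, and no step increases the energy. All earlier step lengths lie in $[0,t]$. By (18), the total gain in part (c) is therefore at least
$$t\sum_{i\text{ unblocked}}\sigma_i-\frac{t^2}2\sum_{i,i'}|a(\varphi_i\mathbf n,\varphi_{i'}\mathbf n)|.$$
In the first case this is at least $ts/16$ by (19), if $c_1$ is small enough. Together with (15), this settles that case.

*Step 4: blocked directions raise the lower bound.* Let $y'$ minimize $\mathcal J$ subject to the constraints known after part (c), and put $z=(y-y')\cdot\mathbf n$. Then $z\ge0$ wherever $\mu>0$. The lower bound increases by
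$$G=\mathcal J(y')-\mathcal J(y)=\tfrac12\|y-y'\|^2+\sum_{p\in Z}\mu(p)z(p).$$

If $i=(j,Q)$ is blocked, its step ends in contact at a node $q$ with $\varphi_i(q)>0$. In particular $q\in R_Q$ and $e(q)>\alpha_j/2$. For small $c_1$,
$$g(q)-w_n(q)\le t\sum_{i'}\varphi_{i'}(q)\le CJt\,e(q)\le e(q)/2.$$
The constraint at $q$ is now known, so $z(q)\ge y_n(q)-g(q)\ge e(q)/2>\alpha_j/4$.

We split the blocked indices into two groups. In the first group, $z\ge\alpha_j/8$ on $F_j\cap Q$. The sets $F_j\cap Q$ are disjoint. Testing (16) with $(Iz^+)\mathbf n$ and using (13) and (15), we get
$$\sum_{\text{first group}}\sigma_i\le8\sum_pr(p)z(p)^+\lesssim\sqrt{sG}+G.$$

For an index in the second group, the function
$$z_j=I\max\{\alpha_j/8,\min\{z,\alpha_j/4\}\}$$
takes both values $\alpha_j/8$ and $\alpha_j/4$ on $R_Q\cap\Gamma_C$. By (4) and (17), $|z_j|_{1,R_Q}^2\gtrsim h\alpha_j^2\gtrsim\delta\sigma_i$. The overlap of the boxes and (13) now give
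$$\sum_{\text{second group}}\sigma_i\lesssim\frac J\delta\sum_j|z_j|_1^2\lesssim\frac J\delta\,G.$$

In the second case we thus have $s\lesssim\sqrt{sG}+JG/\delta$. It follows that $G\gtrsim\delta s/J\ge\delta\Delta/J$. $\square$

Consider the problems on the model cube that satisfy (9), and a fixed tolerance below $\beta/(2C_0)$. For large $J$ and subspaces of dimension at most three, the optimal worst case product of overlap and iteration count lies between $c\,h^{-1/3}$ and $C\,h^{-1/3}J^3$.

## 6 Elastic cube and nested iteration

In the experiments of [10], nested iteration essentially removed the transient phase. It need not do so on a rough foundation. A nail is stiffer on a coarse grid than on a fine one, so the body sinks further after refinement and meets new nails.

We take the model cube with the uniform normal load
$$f(v)=\int_{\Gamma_C}v\cdot\mathbf n\,ds.$$
The discrete problem on level $J-1$ uses the values of $g$ at the vertices of $\mathcal T_{J-1}$.

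**Proposition 2.** *For all large $J$ there are a set $P$ with $g|_P=0$ and a function $w_0\in\mathcal S_{J-1}$ such that (9) holds with constants independent of $J$. For every realization of (10), $w_0$ is the exact discrete solution on level $J-1$. Hence Theorem 2 applies with the exact coarse grid solution as initial iterate.*

*Proof.* Let $y$ minimize $\mathcal J$ on $\mathcal S_{J-1}$ without constraints. Then $f(y)=\|y\|^2\gtrsim1$, since $f$ does not vanish on $\mathcal S_0$.

Divide $\Gamma_C$ into closed squares of side $\ell=2^{-\lfloor J/2\rfloor}$, so that $h\le\ell^2\le2h$. In each square choose a vertex of $\mathcal T_{J-1}$ at which $y_n$ is maximal. These vertices form $P$.

Let $w_0$ minimize $\mathcal J$ on $\mathcal S_{J-1}$ subject to $(w_0)_n\le0$ on $P$, with multipliers $\mu_p\ge0$. It also satisfies the constraints given by (10). Hence it is the discrete solution on level $J-1$. The first part of (9) holds because $\mathcal J(w_0)\le0$ and $\mathcal J$ is bounded below independently of $J$.

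Put $Y=h\sum_{p\in P}(y_n(p)^+)^2$. A vertex is chosen by at most four squares, so
$$Y\gtrsim\|(y\cdot\mathbf n)^+\|_{L^2(\Gamma_C)}^2\ge f(y)^2\gtrsim1.$$
On $P$ we have $(y-w_0)_n\ge y_n$. Apply (4) to $(y-w_0)\cdot\mathbf n$ on the cube above each square. Since $h\le\ell^2$, the terms with the mean values are controlled by the norm in $L^2(\Gamma_C)$. Together with the optimality conditions this gives
$$Y\lesssim\|y-w_0\|^2=\sum_{p\in P}\mu_py_n(p).\tag{20}$$

Next we improve $w_0$ on the fine grid. Its stress is constant on each tetrahedron of $\mathcal T_{J-1}$. Integration by parts therefore shows that
$$\rho(v):=f(v)-a(w_0,v)=\sum_F\int_Fj_F\cdot v\,ds,$$
with constant vectors $j_F$ on the faces $F$ of $\mathcal T_{J-1}$. On a face containing $p$, the integrals of $\lambda_p^{(J-1)}$ and $\lambda_p^{(J)}$ are $|F|/3$ and $|F|/12$. On the other faces both functions vanish. Since $\rho(\lambda_p^{(J-1)}\mathbf n)=\mu_p$, we obtain $\rho(\lambda_p^{(J)}\mathbf n)=\mu_p/4$. Consider
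$$\varphi=\sum_{p\in P}y_n(p)^+\big(\lambda_p^{(J-1)}-\lambda_p^{(J)}\big)\mathbf n.$$
This function vanishes on $P$. By (20) we have $\rho(\varphi)\gtrsim Y$, and by (3) we have $\|\varphi\|^2\lesssim Y$. Minimization along $\varphi$ yields
$$\mathcal J(w_0)-\mathcal J(\hat u)\ge\frac{\rho(\varphi)^2}{2\|\varphi\|^2}\gtrsim1.$$

Both $w_0$ and $\hat u$ minimize $\mathcal J$ on cones, so $\mathcal J=-f/2$ at both. Hence $f(\hat u-w_0)\gtrsim1$. On the other hand, $\int_{\Gamma_C}\lambda_p^{(J)}\,ds\le h^2$ and $\#P\le1/h$. By (2),
$$f(\hat u-w_0)\le\Phi(\hat u-w_0)+\Lambda_0h^{3/4}\|\hat u-w_0\|.$$
The last term tends to zero, which proves the second part of (9). $\square$
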